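# RELATIVE-ERROR ESTIMATION OF COVARIANCE MATRIX DISTANCES FROM FEW SAMPLES WITH DEPENDENT ENTRIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Fisher, Bhattacharyya, Kullback–Leibler, Rényi and Wasserstein distances $D$ between two $p\times p$ covariance matrices are hard to estimate from fewer than $p$ samples. Tiomoko and Couillet estimate them up to a fixed additive error. Their data have independent entries and, except for the Wasserstein distance, one sample size must exceed $p$. This article obtains a vanishing *relative* error, with both sample sizes arbitrary fractions of $p$ and no independence between entries. The law of the data enters through one parameter $\gamma$. Under bounded fourth moments, $\gamma=O(1)$ for independent entries and $\gamma=O(p)$ in general. The relative error vanishes whenever $D\gg\sqrt\gamma/p$. At both ends of the range of $\gamma$, we show that this threshold is sharp, and we find the exact exponent of the minimax risk on $\{D\le\delta\}$ for every $\delta$ above it. The worst-case risk decays polynomially in $p$ if and only if $\gamma=O(p/\log p)$.

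***Index Terms***— Covariance Matrix, Minimax Estimation, U-statistics, Analytic Continuation

## 1. INTRODUCTION

Classifying signals by their covariance requires estimates of a distance $D(C_1,C_2)$, often from sample sizes $n_1,n_2$ below the dimension $p$. The hardest classes to separate are those for which $D$ is small.

Consistent random matrix estimators for $n_1,n_2>p$ were derived in [2, 3], and a related class of distances is treated in [4]. Tiomoko and Couillet [1] entered the undersampled regime through polynomial approximation. They left open the case $n_1<p$ for distances involving $C_1^{-1}$.

For a single matrix, Kong and Valiant [5] estimate the spectrum from unbiased cycle statistics, and Deitmar [6] obtains the rate $n^{\varepsilon-1}$ for functions holomorphic on a large enough domain. Both assume independent entries. For the Wasserstein distance between Gaussians, [7] gives a sample-optimal estimator when one law is known, and [8] an unbiased one when $n_1,n_2>2p$. Accuracy at the detection boundary is classical for the Frobenius distance [9, 10], which is a polynomial in $(C_1,C_2)$.

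This article extends that accuracy to the five distances above, and to data with dependent entries. For sample sizes proportional to $p$, the additive error $\varepsilon$ of [1] becomes
$$\varepsilon D+K_\varepsilon\sqrt\gamma/p .$$
We shrink both matrices towards the identity, estimate the Taylor coefficients of the distance in the shrinkage parameter without bias, and continue analytically back to $D$.

Several tools are borrowed. Cycle statistics are used as in [5], and the continuation is Carleman's formula [12]. The two variance parameters of Lemma 2 are those of [13]. The lower bounds use moment matching, as in [11], and the second moment computation for spiked models [14].

Section 2 describes the model and the result of [1]. Section 3 constructs the estimator and proves its optimality. Section 4 gives applications.

## 2. PRELIMINARIES

### 2.1. Model and assumptions

We observe two independent samples. Sample $a\in\{1,2\}$ consists of $n_a$ i.i.d. vectors $x_i^{(a)}=C_a^{1/2}\tilde x_i^{(a)}\in\mathbb R^p$, where $\tilde x_i^{(a)}$ is centered with identity covariance. Put $n=\min(n_1,n_2)$ and $(n)_k=n(n-1)\cdots(n-k+1)$.

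**Assumption 1** (Spectra). *For a fixed known $\kappa>1$, $\kappa^{-1}I\preceq C_a\preceq I$.*

Any other known upper bound is reduced to $1$ by rescaling.

**Assumption 2** (Fourth moments). *For a known $\gamma\ge2$, which may depend on $p$, each $\tilde x=\tilde x_i^{(a)}$ satisfies*
$$\mathbb E\,\|\tilde x\|^2\tilde x\tilde x^{\mathsf T}\preceq(p+\gamma)I,\qquad \operatorname{Var}(\tilde x^{\mathsf T}Q\tilde x)\le\gamma\|Q\|_F^2\quad\text{for all symmetric }Q .$$

Independent entries with fourth moments at most $m_4$ give $\gamma=\max(2,m_4-1)$. Without independence, suppose that $\|\tilde x\|^2\le\beta p$, or that $\mathbb E(u^{\mathsf T}\tilde x)^4\le\beta$ for all unit $u$. Then $\mathbb E\|\tilde x\|^2\tilde x\tilde x^{\mathsf T}\preceq\beta pI$. Since $(\tilde x^{\mathsf T}Q\tilde x)^2\le\|\tilde x\|^2\|Q\tilde x\|^2$, we may take $\gamma=\beta p$.

We consider two kinds of distances. The first is
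$$D=\frac1p\sum_{i=1}^p\int_0^1f_t\big(\lambda_i(C_1^{-1}C_2)\big)\,d\mu(t),\qquad f_t(x)=\frac{\log(1-t+tx)-t\log x}{t(1-t)},\tag{1}$$
where $\mu\neq0$ is a fixed finite positive measure and $f_0,f_1$ are defined by continuity. Point masses give the Kullback–Leibler divergences ($t=0,1$), the Bhattacharyya distance ($t=1/2$) and the Rényi divergences of order in $(0,1)$. The choice $d\mu=2\,dt$ gives $\log^2x$, as differentiation in $x$ shows, hence the squared Fisher distance. The second kind is the squared Wasserstein distance
$$D=\tfrac1p\operatorname{tr}\big[C_1+C_2-2(C_1C_2)^{1/2}\big].\tag{2}$$
We call these named examples the *classical distances*. The letter $K$ denotes constants that may change from line to line.

### 2.2. Previous results

**Theorem 1** ([1, Theorem 2]). *Suppose that the entries of the $\tilde x_i^{(a)}$ are independent with finite fourth moment, that $\|C_a\|,\|C_a^{-1}\|$ are bounded, and that $p/n_a\to c_a\in(0,\infty)$. Let $D=\frac1p\sum_if(l_i)$ with $f$ analytic, where the $l_i$ are the eigenvalues of $C_1C_2$, or of $C_1^{-1}C_2$ if $c_1<1$. For each $\varepsilon>0$ there is an estimator with $\limsup|\hat D-D|<\varepsilon$ almost surely.*

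### 2.3. On the limits of Theorem 1

Theorem 1 says nothing when $D\to0$, since $\hat D=0$ then satisfies it. Its estimator for $C_1^{-1}C_2$ also needs the inverse of a sample covariance matrix.

Moreover, the Marčenko–Pastur correction behind it can fail for dependent entries. Let $x$ be $0$ or $\mathcal N(0,2I)$ with equal probabilities, and let $p/n\to c$. With $\hat C$ the sample covariance, the corrected second moment $\frac1p\operatorname{tr}\hat C^2-\frac pn(\frac1p\operatorname{tr}\hat C)^2$ tends to $1+c$ instead of $1$.

## 3. MAIN RESULTS

### 3.1. Proposed estimator

Put $h=1-1/\kappa$, $\mathcal I=[0,h]$, $B_a=I-C_a$, $B=B_1\oplus B_2$ and $C=C_1\oplus C_2$. For real $z>h$, define
$$g(z)=D(I-B_1/z,\;I-B_2/z),$$
so that $g(1)=D$.

For a real $2\times2$ matrix $\omega$, write $\Omega=\omega\otimes I_p$ and $\tau_k(\omega)=\frac1p\operatorname{tr}(\Omega B)^k$. We use two families:
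$$\omega_t=v_tv_t^{\mathsf T},\quad v_t=(\sqrt{1-t},\sqrt t)^{\mathsf T},\qquad\quad \omega^\theta=\cos\theta\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}.$$
Both satisfy
$$\omega^{\mathsf T}\omega=\tfrac12(\omega+\omega^{\mathsf T}).\tag{3}$$
For $k\ge2$, and for the distances (1) and (2) respectively, set
$$g_k=\frac1k\int_0^1\frac{(1-t)\tau_k(\omega_0)+t\tau_k(\omega_1)-\tau_k(\omega_t)}{t(1-t)}\,d\mu(t),\qquad g_k=\frac2{\pi k}\int_0^{\pi/2}\frac{\tau_k(\omega^\theta)}{\cos^2\theta}\,d\theta.\tag{4}$$

The first lemma is the reason why the approximation error is proportional to $D$.

**Lemma 1.** *The function $g$ extends holomorphically to $\mathbb C\setminus\mathcal I$ and equals $\sum_{k\ge2}g_kz^{-k}$ for $|z|>h$. Moreover,*
$$g_2\le D\le\kappa^2g_2,\qquad |g(z)|\le g_2/\operatorname{dist}(z,\mathcal I)^2 .$$

*Proof.* For (1), let $B(t)=(1-t)B_1+tB_2$ and $\psi(t)=\frac1p\operatorname{tr}\log(I-B(t)/z)$, which is holomorphic in $z\notin\mathcal I$. Then
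$$g(z)=\int\frac{\psi(t)-(1-t)\psi(0)-t\psi(1)}{t(1-t)}\,d\mu(t).$$
Expanding the logarithm gives (4), with $g_2=\mu([0,1])\|B_1-B_2\|_F^2/(2p)$. The integrand is an average over $s\in[0,1]$ of
$$-\tfrac12\psi''(s)=\tfrac1{2p}\operatorname{tr}\big[(z-B(s))^{-1}(B_2-B_1)\big]^2 .$$
This gives the bound on $|g(z)|$. At $z=1$ the resolvent lies between $I$ and $\kappa I$, which gives the bounds on $D$.

For (2), let $s=\tan\theta$ and $\Omega=\omega^\theta\otimes I$. Then
$$\det(I-\Omega B/z)=\frac{\det\big(s^2+(I-B_1/z)(I-B_2/z)\big)}{(1+s^2)^p},\qquad\int_0^\infty\log\frac{s^2+\lambda}{s^2+1}\,ds=\pi(\sqrt\lambda-1).$$
Expand the logarithm of the determinant and integrate in $s$. The term $k=1$ cancels the linear term coming from the traces in (2), and the other terms give (4).

Now let $\operatorname{Im}z>0$ and $\vartheta=\arg(z-h)\in(0,\pi)$. An eigenpair $(\lambda,v)$ of $(z-B_1)(z-B_2)$ satisfies
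$$\lambda=\frac{v^*(z-B_2)v}{v^*(z-B_1)^{-1}v}.$$
The numerator has argument in $(0,\vartheta]$ and the denominator in $[-\vartheta,0)$, so $0<\arg\lambda\le2\vartheta<2\pi$. Taking square roots in the upper half-plane, $F(z)=\operatorname{tr}[(z-B_1)(z-B_2)]^{1/2}$ is therefore holomorphic with $\operatorname{Im}F>0$.

For real $z\notin\mathcal I$ the eigenvalues are positive, so $\operatorname{Im}F\to0$ locally uniformly there. For $z>h$, the bound on $\arg\lambda$ shows that the roots tend to the positive roots. The Nevanlinna measure of $F$ is thus supported on $\mathcal I$. For real $z\to\infty$ we have $zg(z)=\frac1p(2pz-\operatorname{tr}B-2F(z))=O(1/z)$. Hence
$$zg(z)=\int_{\mathcal I}\frac{d\varrho(x)}{z-x}$$
for a positive measure $\varrho$ of mass $g_2$. All claims follow, using $|z|\ge\operatorname{dist}(z,\mathcal I)$. □

**Coefficients.** For $i\le n$, let $W_i=x_i^{(1)}x_i^{(1)\mathsf T}\oplus x_i^{(2)}x_i^{(2)\mathsf T}$. An unbiased estimator of $\tau_k(\omega)$ is
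$$\hat\tau_k(\omega)=\frac1{p\,(n)_k}\sum_{i_1,\dots,i_k\text{ distinct}}\operatorname{tr}\big[\Omega(I-W_{i_1})\cdots\Omega(I-W_{i_k})\big].\tag{5}$$
Substituting it in (4) gives an unbiased estimator $\hat g_k$ of $g_k$.

**Weights.** For $r>1$, let $\Phi$ map $\{|z|<r\}\setminus\mathcal I$ conformally onto an annulus $\{1<|\zeta|<\Lambda\}$, with $\mathcal I$ going to the inner circle and $\rho:=\Phi(1)>0$. By uniqueness, $\Phi$ commutes with conjugation. Define
$$\alpha(r)=\log\rho/\log\Lambda\in(0,1).$$
This is the value at $z=1$ of the harmonic function equal to $0$ on $\mathcal I$ and to $1$ on $|z|=r$.

Let $G$ be the Green function of $\mathbb C\setminus\mathcal I$ with pole at infinity. It satisfies $G(z)\le K\operatorname{dist}(z,\mathcal I)^{1/2}$ and $G(1)=\log\rho_\infty$, where
$$\rho_\infty=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$
Its extreme values $G_\pm$ on $|z|=r$ are bounded away from zero and equal $\log r+O(1)$. Monotonicity of the conformal modulus gives $G_-\le\log\Lambda\le G_+$ and $\Lambda\ge r/h$. The maximum principle gives $G/G_+\le\log|\Phi|/\log\Lambda\le G/G_-$. Therefore
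$$\log|\Phi|\le KG\ \text{ uniformly in }r,\qquad \alpha(r)\log r\to\log\rho_\infty\ \text{ as }r\to\infty,\tag{6}$$
and $\alpha(r)\log r\asymp1$ for $r$ bounded away from $1$. For $1<r'<r$, the maximum principle also gives
$$\alpha(r)\le\alpha(r')\le\alpha(r)\,\frac{\log(r/h)}{\log(r'/h)},$$
so $\alpha$ is continuous and nonincreasing.

Given an integer $m\ge2$, put $N=\lfloor m\log r/\log\Lambda\rfloor\le m$. The estimator is
$$\hat D_{m,r}=\sum_{k=2}^mw_k\hat g_k,\qquad w_k=\frac1{2\pi\imath}\oint_{|z|=r}\Big(\frac{\Phi(z)}\rho\Big)^N\frac{z^{-k}}{z-1}\,dz .$$

**Theorem 2** (Risk bound). *Let $D$ be given by (1) or (2), under Assumptions 1 and 2. Let $2\le m\le n/2$, and let $r>1$ satisfy*
$$r\ge r_m:=\sqrt{\frac{p+m\gamma}{n-m}} .$$
*Then, with $K$ depending only on $\kappa$ and the choice of distance,*
$$\|\hat D_{m,r}-D\|_{L^2}\le K\Big(\frac r{r-1}\Big)^2m^4\,r^{-m\alpha(r)}\Big(D+r^m\frac{\sqrt\gamma}p\Big).$$

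If $p=O(n)$ and $\gamma=O(p)$, a large fixed $m$ with $r=\max(2,r_m)$ gives the bound $\varepsilon D+K_\varepsilon\sqrt\gamma/p$ announced in the introduction.

The proof needs two variance bounds. Write $W_i=C+C^{1/2}\xi_iC^{1/2}$, so that the $\xi_i$ are i.i.d. centered symmetric matrices.

**Lemma 2.** *Let $1\le j<n$, and let $M_1,\dots,M_j$ be complex $2p\times2p$ matrices of operator norm at most $1$. Then*
$$U_j=\frac1{(n)_j}\sum_{i_1,\dots,i_j\text{ distinct}}\operatorname{tr}(M_1\xi_{i_1}\cdots M_j\xi_{i_j})\quad\text{satisfies}\quad\mathbb E|U_j|^2\le2j\gamma\,r_j^{2j}.$$

*Proof.* Diagonalize the covariance of $\xi_1$. This gives $\xi_1=\sum_l\epsilon_lA_l$, where the $\epsilon_l$ are centered and orthonormal, and the $A_l$ are real, symmetric and mutually orthogonal. By Assumption 2 and the independence of the two samples, $\sum_lA_l^2\preceq(p+\gamma)I$ and $\|A_l\|_F^2\le\gamma$. Hence, for complex $b_l$ and $Q$,
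$$\Big\|\sum_lb_lA_l\Big\|_F^2\le\gamma\sum_l|b_l|^2,\qquad\sum_l|\operatorname{tr}A_lQ|^2\le\gamma\|Q\|_F^2.\tag{7}$$

Let the $y_l$ be independent standard complex Gaussians. Put $Z=\sum_ly_lA_l$ and $\varphi(y)=\operatorname{tr}(M_1Z\cdots M_jZ)$. Let $\mathcal T$ be the symmetrization of the tensor $\operatorname{tr}(M_1A_{l_1}\cdots M_jA_{l_j})$. Terms of $U_j$ with different index sets are orthogonal, so
$$\mathbb E|U_j|^2=\binom nj^{-1}\|\mathcal T\|^2=\frac{\mathbb E|\varphi|^2}{(n)_j}.\tag{8}$$

On polynomials in $y$ with the Gaussian inner product, multiplication by $y_l$ is adjoint to $\partial_l$. A homogeneous polynomial $V$ of degree $d$ therefore satisfies $\sum_l\|\partial_lV\|^2=d\|V\|^2$. If $V$ takes values in $\mathbb C^{2p}$, the relation $\partial_ly_{l'}=\delta_{ll'}+y_{l'}\partial_l$ gives
$$\|ZV\|^2=\sum_l\|A_lV\|^2+\sum_{l,l'}\langle A_l\partial_{l'}V,\;A_{l'}\partial_lV\rangle .$$
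Put $H_{stu}=\sum_l(A_l)_{st}\,\partial_lV_u$. The double sum equals $\mathbb E\sum_{s,t,u}H_{stu}\overline{H_{sut}}$. By Cauchy–Schwarz and (7), it is at most
$$\mathbb E\sum_{s,t,u}|H_{stu}|^2\le\gamma\sum_l\|\partial_lV\|^2=\gamma d\|V\|^2 .$$
Thus
$$\|ZV\|^2\le\big(p+(d+1)\gamma\big)\|V\|^2.\tag{9}$$

Finally, $\partial_l\varphi=\sum_{i=1}^j\operatorname{tr}(A_lP_i)$, where each $P_i$ is a product of contractions and $j-1$ factors $Z$. Applying (9) repeatedly to each column gives $\mathbb E\|P_i\|_F^2\le2p(p+j\gamma)^{j-1}$. By (7),
$$j\,\mathbb E|\varphi|^2=\sum_l\mathbb E|\partial_l\varphi|^2\le2j^2\gamma\,(p+j\gamma)^j .$$
Insert this in (8) and use $(n)_j\ge(n-j)^j$. □

**Lemma 3.** *In the setting of Theorem 2, $\|\hat g_k-g_k\|_{L^2}\le Kk^{5/2}r^k\sqrt\gamma/p$ for $2\le k\le m$.*

*Proof.* Let $\omega$ satisfy (3), so that $\|\Omega\|\le1$. The matrix
$$M(u)=C^{1/2}(I-u\Omega B)^{-1}\Omega C^{1/2}$$
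is holomorphic near the closed unit disc. It is also a contraction on that disc. Indeed, $y=(I-u\Omega B)^{-1}\Omega C^{1/2}x$ satisfies $y=\Omega(C^{1/2}x+uBy)$, so (3) gives
$$\|y\|^2=\operatorname{Re}\,y^*(C^{1/2}x+uBy)\le\|C^{1/2}y\|\,\|x\|+y^*By .$$
Since $I-B=C$, this yields $\|C^{1/2}y\|\le\|x\|$.

Let $U_j(u)$ be the statistic of Lemma 2 with all matrices equal to $M(u)$, and let $[u^k]$ denote a Taylor coefficient. We claim that
$$\frac pk(\hat\tau_k-\tau_k)=[u^k]\sum_{j=1}^k\frac{(-u)^j}j\,U_j(u).\tag{10}$$
Both sides are symmetric in $\xi_1,\dots,\xi_n$ and affine in each. By polarization, it suffices to compare them when all the $\xi_i$ equal one matrix $E$. In that case (10) follows by expanding the logarithm of
$$\det\big(I-u\Omega(B-C^{1/2}EC^{1/2})\big)=\det(I-u\Omega B)\,\det(I+uM(u)E).$$
Cauchy's formula on $|u|=1$ and Lemma 2 now give
$$\|\hat\tau_k(\omega)-\tau_k(\omega)\|_{L^2}\le3k^{3/2}r^k\sqrt\gamma/p .$$

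It remains to handle the denominators in (4). In the first formula, the error in the numerator is a polynomial in $t$ of degree at most $k$ that vanishes at $0$ and $1$. In the second, it is a trigonometric polynomial of degree at most $2k$ with a double zero at $\pi/2$. The Markov and Bernstein derivative inequalities extend to $L^2$-valued polynomials by duality. They show that division by $t(1-t)$ or by $\cos^2\theta$ costs at most a factor $Kk^2$. □

*Proof of Theorem 2.* Let $\Gamma$ be the curve at distance $1/(2\kappa m^2)$ from $\mathcal I$. The residue theorem between $\Gamma$ and $|z|=r$ gives
$$D=\sum_{k\ge2}w_kg_k-\frac1{2\pi\imath}\oint_\Gamma\Big(\frac{\Phi(z)}\rho\Big)^N\frac{g(z)}{z-1}\,dz .$$
On $\Gamma$ we have $|\Phi|^N\le K$ by (6), and $|g|\le Km^4D$ by Lemma 1. The integral is thus at most $Km^4\rho^{-N}D$ in modulus.

Since $\Lambda^N\le r^m$,
$$|w_k|\le\frac r{r-1}\,\rho^{-N}r^{m-k}.$$
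Cauchy's estimate on $|z|=1$ gives $|g_k|\le\kappa^2D$, so the terms $k>m$ contribute at most $\kappa^2r(r-1)^{-2}\rho^{-N}D$. By Lemma 3,
$$\Big\|\sum_{k=2}^mw_k(\hat g_k-g_k)\Big\|_{L^2}\le K\frac r{r-1}\,m^{7/2}\rho^{-N}r^m\frac{\sqrt\gamma}p .$$
To conclude, note that $\rho^{-N}\le\rho\,r^{-m\alpha(r)}$, and that $\rho\le K$ by (6). □

### 3.2. Optimality

Define the local minimax risk
$$\mathcal R(\delta)=\inf_T\ \sup_{D\le\delta}\|T-D\|_{L^2}.$$
The infimum is over all estimators based on the two full samples. The supremum is over all laws satisfying Assumptions 1 and 2 with $D\le\delta$.

**Theorem 3** (Local minimax risk). *Let $D$ be a classical distance. Suppose that $p/n\to c\in(1,\infty)$, $\gamma=O(p)$, $\delta=O(1)$ and*
$$S:=p\delta/\sqrt\gamma\to\infty .$$
*Put $L=\gamma\log S/p$.*

*(a) If $\log\gamma=o(\log S)$, in particular if $\gamma$ is bounded, then*
$$\mathcal R(\delta)=\delta\,S^{-\alpha(\sqrt c)+o(1)} .$$

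*(b) If $L\to\infty$, in particular if $\gamma\asymp p$, then*
$$\mathcal R(\delta)=\delta\,\exp\Big(-(2+o(1))\log\rho_\infty\,\frac{\log S}{\log L}\Big).$$

*(c) For fixed $\delta>0$ and every $\gamma=O(p)$,*
$$\log\frac1{\mathcal R(\delta)}\asymp\frac{\log p}{\log(2+\gamma\log p/p)} .$$

*Proof of the upper bounds.* Take the largest $m\le n/2$ with $r_m^m\le S$, and take $r=r_m$. Then $m\to\infty$ and $m=O(\log S)$, so $r_m^2\le K(1+L)$. Since $r_{m+1}/r_m\le1+K/m$, we have $r_m^m\le S\le Kr_m^{m+1}$. Theorem 2 and $\alpha(r)\log r\asymp1$ give
$$\mathcal R(\delta)\le\delta\,S^{-(1-o(1))\alpha(r_m)} .$$
In (a), $r_m\to\sqrt c$. In (b), use $r_m^2\le KL$, the monotonicity of $\alpha$ and (6). If $L$ is bounded, then $\alpha(r_m)$ is bounded away from zero, which will be used for (c). □

For the lower bounds, the identity $f_t(1/x)=f_{1-t}(x)$ lets us assume $n=n_2$. Take the first sample to be $\mathcal N(0,I)$, and let $C_2$ have eigenvalues $1-b_j$ with $b_j\in\mathcal I$. Then $D=\frac1p\sum_j\phi(b_j)$, where $\phi(b)$ is a positive multiple of
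$$f_t(1-b),\qquad\log^2(1-b),\qquad\text{or}\qquad(1-\sqrt{1-b})^2 .$$

Fix $r\in(1,\infty)$ and let $\Psi=\Phi^{-1}$, extended continuously to the closed annulus. We also allow $r=\infty$, with $\Psi(\zeta)=\frac h4(2+\zeta+\zeta^{-1})$ and $\rho=\rho_\infty$. For $N\ge1$, let $\nu_\pm$ be the law of $\Psi(e^{\imath\theta})\in\mathcal I$ when $\theta$ has density $(1\pm\cos N\theta)/2\pi$. Put $\ell_N(F)=\frac12\int F\,d(\nu_+-\nu_-)$.

**Lemma 4.** *We have $|\ell_N(x^k)|\le h^k$. If $r<\infty$, then $|\ell_N(x^k)|\le r^k\Lambda^{-N}$. If $r=\infty$, then $\ell_N(x^k)=0$ for $k<N$. For large $N$, and with $K$ depending on $r$,*
$$|\ell_N(\phi)|\ge K^{-1}N^{-3/2}\rho^{-N}.$$

*Proof.* Since $\Psi(e^{\imath\theta})$ is even in $\theta$, $\ell_N(F)$ is the $N$th Laurent coefficient of $F\circ\Psi$. The claims on $x^k$ follow from Cauchy's estimates and from the formula for $\Psi$ when $r=\infty$.

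The function $\phi\circ\Psi$ is holomorphic in the annulus cut along the positive axis from $\rho$ outwards, and $\Psi'(\rho)>0$. Move the contour to a circle of radius $\rho'$ slightly above $\rho$. Except in the case of $f_1$, this gives
$$\ell_N(\phi)=\frac1\pi\int_\rho^{\rho'}\operatorname{Im}\phi(\Psi(x)+\imath0)\,x^{-N-1}dx+O(\rho'^{-N}).$$
For small $y>0$, $\operatorname{Im}\phi(1+y+\imath0)$ is a nonzero multiple of $1$, $\log y$ or $\sqrt y$, respectively. It has constant sign and modulus at least $\sqrt y/K$, which proves the bound. For $f_1(x)=1/x-1+\log x$, the simple pole adds a residue of exact order $\rho^{-N}$, while the integral is $O(\rho^{-N}/N)$. □

*Proof of the lower bound in (a).* Fix $1<r<\sqrt c$. Fix $\epsilon>0$ with $\epsilon\max_{\mathcal I}\phi\le1$ and $r^2<(1-\epsilon\sup\delta)c$. Let $q=\lfloor\epsilon p\delta\rfloor$ and $d=p-q+1$. For $b\in\mathcal I^q$, use Gaussian data with
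$$C_2=O\operatorname{diag}(1-b_1,\dots,1-b_q,1,\dots,1)O^{\mathsf T},$$
where $O$ is Haar distributed. These laws satisfy Assumption 2 and have $D\le\delta$.

Fix all coordinates of $b$ except $b_j=x$. By rotation invariance, the second sample can be generated from its $n\times n$ Gram matrix without knowing $b$. That Gram matrix is a sum of two independent parts. One does not depend on $x$. The other is distributed as the Gram matrix of $n$ draws from $\mathcal N(0,I_d-xvv^{\mathsf T})$, with $v$ uniform on the sphere. So the data arise from this single-spike experiment through a randomization that does not depend on $x$.

Let $\mathcal L_x$ be the likelihood ratio of the single-spike experiment with respect to $x=0$. Let $v'$ be an independent copy of $v$. Gaussian integration gives
$$\mathbb E_0\mathcal L_x\mathcal L_y=\mathbb E\big(1-xy\langle v,v'\rangle^2\big)^{-n/2}=\sum_{k\ge0}\beta_k(xy)^k,\qquad\beta_k=\prod_{i=0}^{k-1}\frac{(n+2i)(1+2i)}{(d+2i)(2+2i)}.\tag{11}$$
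Let $\chi$ be the $L^2$ norm of $\int\mathcal L_x\,d(\nu_+-\nu_-)(x)$ under $x=0$. Then $\chi^2=4\sum_k\beta_k\ell_N(x^k)^2$.

For some $\eta>0$ and all large $p$, we have $\beta_kr^{2k}\le(1-\eta)^k$ for $k\le\eta p$, and $\beta_k\le1$ for all $k$. Lemma 4 therefore gives $\chi\le K(\Lambda^{-N}+h^{\eta p})$. With $N=\lceil\log q/\log\Lambda\rceil$, we get $q\chi\le K$.

Let $T$ be an estimator with maximal risk $R$. At $b_j=0$ its standard deviation is at most $R$, because $D$ does not depend on $O$. Averaging over the randomization cannot increase this. Since $\int\mathcal L_x\,d(\nu_+-\nu_-)$ has mean zero, Cauchy–Schwarz gives
$$\Big|\int\mathbb E_bT\;d(\nu_+-\nu_-)(b_j)\Big|\le\chi R$$
for every value of the other coordinates.

Pass from the prior $\nu_+^{\otimes q}$ to $\nu_-^{\otimes q}$ one coordinate at a time. Under either prior the means of $T$ and $D$ differ by at most $R$, so
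$$\frac{2q}p|\ell_N(\phi)|\le(2+q\chi)R .$$
Apply Lemma 4 and let $r\uparrow\sqrt c$. For every $\gamma\ge2$ we obtain
$$\mathcal R(\delta)\ge\delta\,(p\delta)^{-\alpha(\sqrt c)-o(1)}.\tag{12}$$
In case (a), $\log(p\delta)\sim\log S$. □

*Proof of the lower bound in (b).* Take $r=\infty$ and put $\sigma=\gamma/\kappa$, which tends to infinity. Let the vectors of the second sample have independent coordinates. The $j$th coordinate equals $\pm\sqrt\sigma$ with probability $(1-b_j)/(2\sigma)$ each, and equals $0$ otherwise. Then $C_2=\operatorname{diag}(1-b_j)$. The standardized fourth moments are at most $\gamma$, so Assumption 2 holds.

For the $n$ observations of one coordinate, the likelihood ratios with respect to $b_j=0$ satisfy
$$\mathbb E_0\mathcal L_x\mathcal L_y=\Big(1+\frac{xy}{\sigma-1}\Big)^n.\tag{13}$$
Fix $\epsilon>0$ with $\epsilon\max_{\mathcal I}\phi\le\frac12$ and $\epsilon\delta\le\frac12$. Draw $b_1,\dots,b_p$ independently, from $\nu_\pm$ with probability $\epsilon\delta$ and equal to $0$ otherwise. Each of the two resulting laws of one coordinate dominates half the law at $b_j=0$. By (13) and Lemma 4, their $\chi^2$ divergence is at most
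$$8\epsilon^2\delta^2\sum_{k\ge N}\binom nk(\sigma-1)^{-k}\le K\delta^2\sum_{k\ge N}\Big(\frac{Kp}{N\gamma}\Big)^k .$$

Fix $\eta>0$ and take $N=\lceil(2+\eta)\log S/\log L\rceil$. This tends to infinity because $L\le K\log S$. Also $Kp/(N\gamma)\le L^{-1+o(1)}$, so the last sum is $o(S^{-2})$. As $p\delta^2\le KS^2$, the divergence is $o(1/p)$. The $p$ coordinates are independent, so the total variation distance between the two laws of the whole data tends to zero.

The two prior means of $D$ are at most $\delta/2$. They differ by
$$2\epsilon\delta|\ell_N(\phi)|\ge\delta\rho_\infty^{-(1+o(1))N}=\delta S^{-o(1)} .$$
The prior standard deviations are $O(\sqrt{\delta/p})=O(\delta S^{-1/2})$, which is negligible against this gap. In particular $D\le\delta$ with probability tending to one. An estimator whose risk is $o(1)$ times the gap would distinguish the two laws, which is impossible. Letting $\eta\downarrow0$ proves (b). □

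*Proof of (c).* Here $\log S\asymp\log p$. After passing to a subsequence, either $L\to\infty$ or $L$ is bounded. The first case is (b). In the second, the upper bound above and (12) are both negative powers of $p$. □

## 4. APPLICATIONS

### 4.1. Application to nearly equal covariances

The degree $m$ can be chosen without knowing the size of $D$. Let $\hat m$ be the largest $m\in[2,n/2]$ with $r_m^m\le p\hat g_2/\sqrt\gamma$, or $2$ if there is none. Put $\hat D=\hat D_{\hat m,r_{\hat m}}$.

**Corollary 1.** *Under Assumptions 1 and 2, let $p/n\to c\in(1,\infty)$ and $\gamma=O(p)$. For every classical distance, $\hat D/D\to1$ in probability whenever $pD/\sqrt\gamma\to\infty$. If $\gamma$ is bounded or $\gamma\asymp p$, then for each fixed $s>0$, no estimator has this property uniformly over $\{D\ge s\sqrt\gamma/p\}$.*

*Proof.* By Lemmas 1 and 3, $\hat g_2/D\in[1/(2\kappa^2),2]$ with probability tending to one. The sequence $r_m^m$ grows at least geometrically in $m$. On this event, $\hat m$ therefore lies in a deterministic set of bounded cardinality, whose elements tend to infinity and satisfy $r_m^m\le2pD/\sqrt\gamma$. Apply Theorem 2 and Chebyshev's inequality to each element.

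For the converse, fix a large integer $q$. If $\gamma$ is bounded, use the Gaussian construction with either $q$ or $2q$ of the $b_j$ equal to $h$ and the rest zero. By (11), each change of one $b_j$ from $0$ to $h$ has bounded $\chi^2$ divergence.

If $\gamma\asymp p$, use the construction of (b), with $b_j=h$ with probability either $q/\sqrt p$ or $2q/\sqrt p$, and $b_j=0$ otherwise. By (13), the divergence per coordinate is $O(1/p)$.

In both cases the second law is contiguous to the first. Yet $D$ concentrates at two values above $s\sqrt\gamma/p$ whose ratio is $2$. □

### 4.2. Application to arbitrary spectral functions

The next statement contains Theorem 1, with $\varepsilon=0$ and without the condition $c_1<1$.

**Corollary 2.** *Let $f$ be continuous on $(0,\infty)$, and let $D=\frac1p\sum_if(l_i)$, where the $l_i$ are the eigenvalues of $C_1^{-1}C_2$ or of $C_1C_2$. Under Assumptions 1 and 2, with $p=O(n)$ and $\gamma=O(p)$, some estimator satisfies $\hat D-D\to0$ in $L^2$. The convergence is almost sure if $\gamma$ is bounded.*

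*Proof.* Approximate $f$ by a polynomial on $[\kappa^{-2},\kappa]$, and then $1/x$ by a polynomial on $[\kappa^{-1},1]$. Uniformly in $p$, this puts $D$ within $\varepsilon$ of a fixed linear combination of terms
$$\frac1p\operatorname{tr}(C_{a_1}\cdots C_{a_k})=\frac1p\operatorname{tr}\prod_{l=1}^k\big[(e_{a_{l-1}}e_{a_l}^{\mathsf T}\otimes I)\,C\big],\qquad a_0=a_k .$$
Estimate each term by replacing the factors $C$ with distinct $W_i$ and averaging. Expanding $W_i=C+C^{1/2}\xi_iC^{1/2}$ writes the error as $1/p$ times a sum of $2^k-1$ statistics of Lemma 2. The total $L^2$ error is thus at most $\varepsilon+K_\varepsilon\sqrt\gamma/p$.

Let $\varepsilon\to0$ slowly enough that $K_\varepsilon\le p^{1/4}$. For bounded $\gamma$ the variances are $O(p^{-3/2})$, and the Borel–Cantelli lemma applies. □

### 4.3. Computation

The sum (5) can be replaced by a variant of color-coding [15]. Draw $k$ disjoint random groups of $\lfloor n/k\rfloor$ indices, and average only over tuples with one index in each group. The result is a symmetrized product of $k$ group means, which a recursion over subsets evaluates with $O(k2^k)$ matrix products.

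Given the data, this statistic has mean (5). In Hoeffding's decomposition, the variance of order $j$ is multiplied by
$$\frac{(n)_j}{(k)_j\lfloor n/k\rfloor^j}\le(2e)^k .$$
Averaging $\lceil(2e)^k\rceil$ independent draws therefore at most doubles the variance of $\hat g_k$. The integrands in (4) are algebraic or trigonometric polynomials, determined by $O(k)$ values.

Given the weights, which do not depend on the data, the guarantee of Theorem 2 is thus achieved in $e^{O(m)}(p^3+np^2)$ operations. This is polynomial in $p$ for the degrees $m=O(\log p)$ used above.

## 5. CONCLUDING REMARKS

With both sample sizes below $p$, the classical distances can be estimated to vanishing relative error down to order $1/p$ for independent entries, and down to order $1/\sqrt p$ under the sole condition $\gamma=O(p)$. Polynomial rates persist up to $\gamma\asymp p/\log p$. At $\gamma\asymp p$, the worst-case risk of each classical distance is
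$$\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^{(1+o(1))\log p/\log\log p}.$$

Some questions remain. For intermediate values such as $\gamma=\sqrt p$, the worst-case exponent is determined only up to a constant factor, and the threshold $\sqrt\gamma/p$ is not shown to be necessary. The estimator requires known bounds on the spectra and on $\gamma$. Its behavior at moderate $p$ has not been tested numerically.
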